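\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gs}{G_{\mathrm{sys}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Best Systematic Frames of a Random Code:\\ Water-Filling and Eigenvalue Structure at Fixed Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real or complex $(n,k)$ code can be put in systematic form in up to $\binom nk$ ways, and the choice decides how much the encoder amplifies its input. We determine the performance of the best choice for a uniformly random code, as $n\to\infty$ with $k/n\to\alpha\in(0,1)$. For every nonnegative convex cost of the scaled eigenvalues that vanishes at zero, the normalized optimum converges in probability to the value of a one-dimensional {\it water-filling} problem. For real codes, the least squared spectral norm and the least squared Frobenius norm of a systematic generator matrix are asymptotic to $k(n-k)/(2\ln\binom nk)$ and $k(n-k)\sqrt{27/(64\ln\binom nk)}$, respectively. We also find the trade-off between these two criteria, the exponential number of frames within a given factor of the least variance, and the limiting law of the large eigenvalues of a minimum-variance frame.
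\end{abstract}

\section{Introduction}

A {\it frame} spreads $k$ data samples over $n>k$ coefficients, and the redundancy protects the data against quantization noise and erasures \cite{goyal}. The frame is {\it systematic} if $k$ of the coefficients are the data samples themselves. A code with generator matrix $G$ has one systematic frame $\Gs=GG_S^{-1}$ for each invertible $k\times k$ submatrix $G_S$. These frames generate the same codevectors, but their numerical behavior can be very different.

Vaezi and Labeau \cite{VL1,VL2} studied systematic frames for distributed source coding and asked which one is the best. They observed that encoding multiplies the variance by $\frac1n\tr(\Gs^H\Gs)$, and they minimized this quantity over all spectra of $G_SG_S^H$ with the correct trace. The solution is a flat spectrum, which a BCH-DFT code attains when $k$ divides $n$. In the remaining cases they ranked the submatrices by their determinants. The relaxation does not tell us which spectra a code actually offers, and so it does not give the performance of the best frame when no flat spectrum is available.

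The same problem is known in numerical linear algebra as subset selection. For every code, a submatrix of largest absolute determinant gives $\|\Gs\|^2\le k(n-k)+1$ and $\|\Gs\|_F^2\le k(n-k+1)$; see \cite{GTZ,AB} and the recent account \cite{KO}. Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ} conjectured that $\|\Gs\|^2\le n$ is attainable for every real code. This has been proved for $k=2$ \cite{Nest,SP}. For random matrices, Szarek \cite{Szarek} showed how estimates of small singular values give lower bounds through a union bound. A randomly chosen subframe is described by the MANOVA law \cite{HZG}, and the exponential rate for the {\it worst} square submatrix was found in \cite{Shmalo,YWS}. We know of no earlier determination of the exact asymptotics for the {\it best} one.

In this paper we solve the problem for a uniformly random code with $k/n\to\alpha\in(0,1)$. Let $\beta=1$ for real codes and $\beta=2$ for complex codes, and put $d^2=\frac2\beta\ln\binom nk$. Two special cases of our result are that, in probability,
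\begin{equation}
\min_S\|\Gs\|^2\sim\frac{k(n-k)}{d^2},\qquad
\min_S\|\Gs\|_F^2\sim\sqrt{\frac{27}{32}}\;\frac{k(n-k)}{d}.
\label{eq:intro}
\end{equation}
Theorem~\ref{thm:main} covers a class of criteria that includes every nonnegative convex cost of the scaled eigenvalues vanishing at zero. It gives the performance of the best frame and also that of the frame ranked $\binom nk^{1-\rho}$, for $0<\rho\le1$. Theorem~\ref{thm:law} gives the law of the large eigenvalues of the optimal frames, under a strict convexity assumption that the variance satisfies. These results concern random codes. They do not apply to DFT codes, and they do not supply an efficient search algorithm.

Central to the proof is that the $\binom nk$ frames of one code reach the same optimum as $\binom nk$ independent frames would, as in the random energy model \cite{Derrida}. We show this by a second moment argument conditioned on the Gram matrix of a Gaussian generator, in the spirit of \cite{RW}. We also need the large deviations of a single frame. For the trace of one inverse Wishart matrix, these were computed by the Coulomb gas method in \cite{GT}. Our derivation adapts to a bidiagonal matrix the localization and convexity strategy that Tsai \cite{Tsai} used for the stochastic Airy operator.

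Section~\ref{sec:def} collects the facts we quote. Section~\ref{sec:frames} sets up the model and passes from one frame to all frames of a code. The main theorem is proved in Section~\ref{sec:eig} and applied in Section~\ref{sec:class}. Section~\ref{sec:con} lists what remains open.

\section{Definitions and Preliminaries}
\label{sec:def}

We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues and singular values $\sigma_i$ are listed in decreasing order. A function or a set of Hermitian matrices is {\it spectral} if it depends only on the eigenvalues. We use Weyl's inequalities and Mirsky's inequality $\sum_i(\sigma_i(K)-\sigma_i(K'))^2\le\|K-K'\|_F^2$. The abbreviation w.h.p.\ means with probability tending to one, and $o_P$, $O_P$ denote orders in probability.

A {\it Gaussian matrix} has independent standard real or complex Gaussian entries of variance one. If $X$ is an $m\times q$ Gaussian matrix and $m\le q$, then $XX^H$ has the Wishart law $\mathcal W(m,q)$, with density proportional to
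\begin{equation}
(\det W)^{\beta(q-m+1)/2-1}\,e^{-\beta\tr W/2}.
\label{eq:wishart}
\end{equation}
We let $\gamma_q$ denote a variable distributed as $\chi^2_{\beta q}/\beta$.

\begin{pro}[Gaussian matrices \cite{Muirhead,DE,CD,DS}]
\label{pro:gauss}
Let $X$ be an $m\times q$ Gaussian matrix.
\begin{enumerate}
\item[i.] If $m\le q$, its row space is uniformly distributed and independent of $XX^H$. Also, $\det(XX^H)$ is distributed as a product of independent $\gamma_q,\dots,\gamma_{q-m+1}$.
\item[ii.] If $m=q=k$, its singular values are distributed as those of the bidiagonal matrix $T$ with $T_{jj}=a_j$ and $T_{j,j+1}=-a'_j$. Here the $a_j,a'_j>0$ are independent, and $a_j^2$, $a_j'^2$ are distributed as $\gamma_j$.
\item[iii.] Given $0<\alpha'<1$ and $C$, there is $\eta>0$ such that $\Pb(\sigma_m(X)^2<2\eta q)\le e^{-Cq}$ for $m=\lfloor\alpha'q\rfloor$ and all large $q$.
\item[iv.] $\|XX^H/q-I\|=O_P(\sqrt{m/q}+m/q)$.
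\item[v.] If $F$ is $C$-Lipschitz for $\|\cdot\|_F$, then $0\le\ln\E e^{sF(X)}-s\,\E F(X)\le s^2C^2/2$ for all real $s$.
\end{enumerate}
\end{pro}

For a partition $\kappa$ with $|\kappa|$ cells $(i,j)$, put
\[
[q]_\kappa=\prod_{(i,j)\in\kappa}\Big(\frac\beta2(q-i+1)+j-1\Big).
\]
For a positive integer $q$, this vanishes if $\kappa$ has more than $q$ parts, and otherwise all its factors are positive. Let $C_\kappa$ be the real or complex zonal polynomials. They are spectral and homogeneous of degree $|\kappa|$, and $C_\kappa(U\oplus0)=C_\kappa(U)$. On $m\times m$ matrices, those with at most $m$ parts are linearly independent and the others vanish.

\begin{pro}[Laguerre expansion]
\label{pro:lag}
There are constants $c_\kappa>0$, depending only on $\kappa$ and $\beta$, with the following property. Let $W\sim\mathcal W(m,q)$, and let $f$ be a real spectral function with $\E f(W)^2<\infty$. For Hermitian $U$ near zero there is a unique expansion
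\begin{equation}
\det(I+U)^{\beta q/2}\,\E\big[f(W)e^{-\beta\tr(UW)/2}\big]=\sum_\kappa f_\kappa\, C_\kappa\big(U(I+U)^{-1}\big)
\label{eq:lag}
\end{equation}
over partitions with at most $m$ parts, and $\E f(W)^2=\sum_\kappa c_\kappa f_\kappa^2\,[m]_\kappa/[q]_\kappa$.
\end{pro}

This is Parseval's identity for the Laguerre polynomials of matrix argument, whose Laplace transforms, norms and completeness are given in \cite[Sec.~XV.4]{FK}; see also \cite[Sec.~7.6]{Muirhead}. The Parseval weight is $|\kappa|!\,C_\kappa(I_m)/[q]_\kappa$, and $|\kappa|!\,C_\kappa(I_m)=c_\kappa[m]_\kappa$ by \cite{Stanley}.

\section{Random Frames}
\label{sec:frames}

\subsection{Random Codes and Their Systematic Frames}

Throughout, $n\to\infty$ and $k/n\to\alpha\in(0,1)$. Put
\begin{equation}
N=\binom nk,\qquad d=\sqrt{\frac2\beta\ln N},\qquad \tau=\frac{d^2}{k},\qquad B=\frac{k(n-k)}{d^2}=\frac{n-k}{\tau}.
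\end{equation}
Thus $\tau$ has a positive limit, $d\asymp\sqrt k$, $B\asymp k$, and $\ln N=\beta k\tau/2$.

A {\it uniformly random code} is the column space of an $n\times k$ Gaussian matrix $\Gamma$. It has the tight generator $G=\sqrt{n/k}\,\Gamma(\Gamma^H\Gamma)^{-1/2}$. A {\it pattern} is a set $S$ of $k$ row indices, and its systematic frame $\Gs=GG_S^{-1}=\Gamma\Gamma_S^{-1}$ depends only on $S$ and the code. Let $y(S)=(y_1,\dots,y_k)$ be the eigenvalues of $B^{-1}\Gs^H\Gs$. Then $By_1$ is the upper frame bound, and the {\it variance gain} is
\[
v(S)=\frac1n\tr(\Gs^H\Gs)=\frac Bn\sum_iy_i .
\]
The eigenvalues of $G_SG_S^H$ studied in \cite{VL1} are the numbers $n/(kBy_i)$.

For a fixed pattern, write $X=\Gamma_S$ and $W=XX^H$, and let $Y$ consist of the other rows of $\Gamma$. Then
\begin{equation}
B^{-1}\Gs^H\Gs=B^{-1}I+\tau X^{-H}\,\frac{Y^HY}{n-k}\,X^{-1}.
\label{eq:XY}
\end{equation}
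We will compare the $y_i$ with the eigenvalues $z_1\ge\dots\ge z_k$ of $\tau W^{-1}=\tau X^{-H}X^{-1}$.

Call $\phi:[0,\infty)\to[0,\infty)$ {\it admissible} if $\phi(0)=0$, the right derivative $\phi'(0)$ exists and is finite, and $s\mapsto\phi(e^s)$ is convex. Every nonnegative convex function vanishing at zero is admissible, and so is $\ln(1+y)$. An admissible function is nondecreasing. It is Lipschitz on bounded intervals, because $y\phi'(y)\le\phi(ey)$ almost everywhere.

For a number $x\ge0$ and a measurable function $g\ge0$ on $(0,1)$, define
\[
\widehat\phi(x)=\frac1\pi\int_0^\infty\phi\Big(\frac1{x+s^2}\Big)\,\mathrm ds,\qquad
\cJ_\phi(g)=\int_0^1\frac{\widehat\phi(g(u))}{\sqrt u}\,\mathrm du .
\]
For admissible $\phi$, the function $\widehat\phi$ is convex, nonincreasing, and finite on $(0,\infty)$. Our water-filling problem is
\begin{equation}
\cE(\phi,b,\rho)=\inf\Big\{\cJ_\phi(g):\ g\ge\frac1b,\ \int_0^1 g\le\rho\Big\},
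\label{eq:wf}
\end{equation}
where $0<b\le\infty$ and $\inf\emptyset=\infty$. By the rearrangement inequality, it suffices to consider nonincreasing $g$. These satisfy $g(u)\le\rho/u$, so by Helly's theorem every sequence of them has a pointwise convergent subsequence.

\subsection{From One Pattern to All Patterns}

Let $f\ge0$ be a spectral function with $\E f(W)=1$, and let $W_m$ be the leading $m\times m$ block of $W$. Put
\[
R_m=\E\big[(\E[f(W)\mid W_m])^2\big],\qquad R_0=1 .
\]
By Jensen's inequality, $R_m$ is nondecreasing in $m$. The next lemma says that behavior which is typical under the weight $f$ occurs for many patterns of an unweighted code.

\begin{lem}
\label{lem:many}
Fix $0<\delta<\rho\le1$. Suppose that $f$ and a Borel set $\mathcal A\subset\mathbb R^k$, both depending on $n$, satisfy
\begin{enumerate}
\item[a.] $f\le N^{\rho-\delta}$;
\item[b.] $R_{\lfloor\alpha'k\rfloor}=O(1)$ for every fixed $0<\alpha'<1$;
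\item[c.] $\E[f(W)\one\{y\notin\mathcal A\}]\to0$.
\end{enumerate}
Then w.h.p.\ at least $N^{1-\rho}$ patterns have $y(S)\in\mathcal A$.
\end{lem}

\begin{proof}
Let $\bar f=N^{-1}\sum_Sf(\Gamma_S\Gamma_S^H)$ and $M=\Gamma^H\Gamma=X^HX+Y^HY$. We first show that
\begin{equation}
\E\big(\bar f-\E[\bar f\mid M]\big)^2\to0 .
\label{eq:var}
\end{equation}
If two patterns share $m$ rows, their weights are independent given those rows. By rotation invariance, each conditional mean depends only on the Gram matrix of the shared rows. Hence $\E\bar f^2=\E R_{\mathsf m}$, where $\mathsf m$ is the overlap of two independent uniform patterns. By symmetry, $\E[\bar f\mid M]=\E[f(W)\mid M]$. Call its second moment $R_*$. The left side of \eqref{eq:var} is $\E R_{\mathsf m}-R_*$.

Let $f_\kappa$ be the coefficients of $f$ in \eqref{eq:lag}. Restricting $U$ to its leading $m\times m$ block shows that $\E[f\mid W_m]$ has the same coefficients for partitions with at most $m$ parts. The function $\E[f\mid M]$, with $M\sim\mathcal W(k,n)$, also has these coefficients. Indeed, $f(W)=f(X^HX)$, the matrix $X^HX$ has law $\mathcal W(k,k)$, and $\E e^{-\beta\tr(UY^HY)/2}=\det(I+U)^{-\beta(n-k)/2}$. Both conditional means are spectral by invariance. With $w_\kappa=c_\kappa f_\kappa^2$, Proposition~\ref{pro:lag} gives
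\begin{equation}
R_m=\sum_\kappa w_\kappa\frac{[m]_\kappa}{[k]_\kappa},\qquad R_*=\sum_\kappa w_\kappa\frac{[k]_\kappa}{[n]_\kappa}.
\label{eq:R}
\end{equation}

We have $\Pb(\mathsf m=k-r)=\binom kr\binom{n-k}r/N$, and $\mathsf m/k\to\alpha$ in probability. Choose integers $m_1$ with $m_1/k\to\alpha$ and $\Pb(\mathsf m>m_1)\to0$. Let $m_2=\lfloor\alpha'k\rfloor$, where $\alpha'\in(\alpha,1)$ is so close to one that $\Pb(\mathsf m>m_2)\le N^{-1+\delta/2}$ for large $n$. Since $R_k\le N^{1-\delta}$,
\[
\E R_{\mathsf m}\le R_{m_1}+R_{m_2}\Pb(\mathsf m>m_1)+N^{-\delta/2}=R_{m_1}+o(1).
\]

Fix an integer $D$. If $|\kappa|\le D$, then $w_\kappa\le R_{m_2}[k]_\kappa/[m_2]_\kappa=O(1)$, and both $[m_1]_\kappa/[k]_\kappa$ and $[k]_\kappa/[n]_\kappa$ tend to $\alpha^{|\kappa|}$. These terms contribute $o(1)$ to $R_{m_1}-R_*$. Now suppose that $|\kappa|>D$ and $[m_1]_\kappa\ne0$. Every cell contributes a factor at most one to $[m_1]_\kappa/[m_2]_\kappa$. At least $D$ cells have $i,j\le D$, and each of them contributes $\alpha/\alpha'+o(1)$. Therefore
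\[
R_{m_1}-R_*\le o(1)+R_{m_2}\big(\alpha/\alpha'+o(1)\big)^D .
\]
Letting $n\to\infty$ and then $D\to\infty$ proves \eqref{eq:var}.

Let $\mathcal B$ be the event that fewer than $N^{1-\rho}$ patterns have $y(S)\in\mathcal A$. It depends only on the code, so it is independent of $M$. Consequently
\[
\Pb(\mathcal B)=\E\big[\E[\bar f\mid M]\one_{\mathcal B}\big]=\E[\bar f\one_{\mathcal B}]+o(1)
\le N^{-\delta}+\E[f(W)\one\{y\notin\mathcal A\}]+o(1)\to0 .\qedhere
\]
\end{proof}

Condition b requires a weight that may be exponentially large to have a bounded second moment once a fixed fraction of the rows is averaged out. The following weights have this property.

\begin{lem}
\label{lem:smooth}
Fix $C_0\ge1$, and let $A=C_0\sqrt k$ and $0\le t\le C_0$. Let $\Theta\ge0$ be a spectral function such that
\begin{equation}
0\le\Theta(U+U')-\Theta(U)\le A\tr U'\qquad\text{for all }U,U'\succeq0 .
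\label{eq:lip}
\end{equation}
Let $\mathcal T$ be a spectral set on which $\tr W^{-1}\le A$, and put $Z=\E[e^{-\Theta(W^{-1})}\one_{\mathcal T}(W)]$. Assume that $Z\ge e^{-C_0k}$ and $\E e^{-\Theta(W^{-1})}\le2Z$.

Let $W'$ have density $f_0(W)=Z^{-1}e^{-\Theta(W^{-1})}\one_{\mathcal T}(W)$, and let $f$ be the density of $W'+tI$, both relative to $\mathcal W(k,k)$. Then $f$ satisfies condition b, and
\begin{equation}
f\le Z^{-1}e^{\beta kt/2+tA/2}.
\label{eq:sup}
\end{equation}
\end{lem}

\begin{proof}
Let $\omega_m$ be the density of $\mathcal W(m,k)$, and put $\nu_m=\beta(k-m+1)/2-1$. By \eqref{eq:wishart},
\[
J_m(V):=\frac{\omega_m(V)}{\omega_m(V+tI)}=e^{\beta mt/2}\det(I+tV^{-1})^{-\nu_m}.
\]
We have $f(V+tI)=f_0(V)J_k(V)$ and $-\frac12\le\nu_k\le0$, which gives \eqref{eq:sup}.

Let $m=\lfloor\alpha'k\rfloor$ and $h_0(W_m)=\E[f_0\mid W_m]$. Shifting by $tI$ commutes with taking the leading block, so $\E[f\mid W_m=V+tI]=h_0(V)J_m(V)$. Hence
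\begin{equation}
R_m=\E[h_0^2J_m]\le\|h_0\|_{L^4}^2\,\|J_m\|_{L^2}.
\label{eq:CS}
\end{equation}

Let $\sigma_1,\dots,\sigma_m$ be the singular values of the first $m$ rows of $X$. Take $\eta$ from Proposition~\ref{pro:gauss}(iii) with $C=C_0$. For a positive function $h(\sigma)$, let $\tilde h$ be obtained by replacing each $\sigma_i$ with $\max(\sigma_i,\sqrt{\eta k})$. Suppose that
\begin{equation}
|\partial\ln h/\partial\sigma_i|=O(k^{-1/2})\quad\text{for all $i$, whenever }\min_j\sigma_j^2\ge\eta k .
\label{eq:grad}
\end{equation}
By Mirsky's inequality, $\ln\tilde h$ is then an $O(1)$-Lipschitz function of these rows. Proposition~\ref{pro:gauss}(v) yields
\begin{equation}
\|\tilde h\|_{L^4}\le C\,\E\tilde h,\qquad \|\tilde h\|_{L^2}\,\E[1/\tilde h]\le C .
\label{eq:rev}
\end{equation}

For large $k$ we have $0<\nu_m=O(k)$, so $J_m$ is nondecreasing in each $\sigma_i$ and satisfies \eqref{eq:grad}. Moreover,
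\[
\E[1/\tilde J_m]\ge\int_{V\succeq\eta kI}\omega_m(V+tI)\,\mathrm dV=\Pb(\sigma_m^2\ge\eta k+t)\to1 .
\]
Thus $\|J_m\|_{L^2}\le\|\tilde J_m\|_{L^2}=O(1)$.

It remains to bound $h_0$. Given $W_m$, the singular values of $X$ are distributed as those of
\[
\begin{pmatrix}\operatorname{diag}(\sigma)&0\\ X_1&X_2\end{pmatrix},
\]
where $X_1=(x_1,\dots,x_m)$ and the square matrix $X_2$ are independent Gaussian matrices. Inverting this matrix shows that $W^{-1}$ has the eigenvalues of
\[
U=\sum_{i=1}^ms_i\,\xi_i\xi_i^H+\big(0\oplus X_2^{-1}X_2^{-H}\big),\qquad
s_i=\sigma_i^{-2},\qquad \xi_i=\begin{pmatrix}e_i\\-X_2^{-1}x_i\end{pmatrix}.
\]
On $\mathcal T$ we have $\|X_2^{-1}\|_F^2\le A$. Fix any $X_2$ satisfying this bound, and let $h(\sigma)=\E_{X_1}e^{-\Theta(U)}$. This function is at most one and is nondecreasing in each $\sigma_i$.

The matrix $U_i=U-s_i\xi_i\xi_i^H$ is independent of $\xi_i$, and $\E\|\xi_i\|^2\le2A$. By \eqref{eq:lip} and Jensen's inequality,
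\[
\Big|\frac{\partial h}{\partial s_i}\Big|\le2A^2\,\E_{X_1}e^{-\Theta(U_i)},\qquad
h\ge e^{-2A^2s_i}\,\E_{X_1}e^{-\Theta(U_i)},
\]
where the first bound is understood as a Lipschitz bound. If $s_i\le1/(\eta k)$, it follows that $|\partial\ln h/\partial s_i|=O(k)$. Since $|\mathrm ds_i/\mathrm d\sigma_i|=O(k^{-3/2})$ there, \eqref{eq:grad} holds uniformly in $X_2$.

We have $h\le\tilde h\le h+\one\{\sigma_m^2<\eta k\}$, so \eqref{eq:rev} gives $\|h\|_{L^4}\le C(\E h+e^{-C_0k})$. Integrating over $X_2$ with Minkowski's inequality, we obtain
\[
Z\|h_0\|_{L^4}\le C\big(\E e^{-\Theta(W^{-1})}+e^{-C_0k}\big)\le3CZ .
\]
Together with \eqref{eq:CS}, this proves condition b.
\end{proof}

\section{Main Results on the Extreme Eigenvalues}
\label{sec:eig}

We first estimate the probability that one pattern is good, using the bidiagonal matrix $T$ of Proposition~\ref{pro:gauss}(ii). We adjoin an independent copy $a'_k$ of $a_k$. An imbalance between $a_j$ and $a'_j$ near $j=uk$ opens a local gap in the squared singular values. The function $g(u)$ in \eqref{eq:wf} measures this gap in units of $\tau$.

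Let $\ell=\lceil k^{2/3}\rceil$. Given a small $\eta>0$, split $\{1,\dots,k\}$ into an initial segment of length $(\eta+o(1))k$ followed by {\it blocks} $\cI$ of length $\ell$. Let $j_\cI$ be the last index of $\cI$. We will replace each block by a constant-coefficient matrix whose squared singular values are
\begin{equation}
\sigma_\theta^2=c\,\big|e^{\mu/2}-e^{-\mu/2+\mathrm i\theta}\big|^2=4c\Big(\sinh^2\frac\mu2+\sin^2\frac\theta2\Big),
\label{eq:symbol}
\end{equation}
where $\theta$ runs over $\ell$ equally spaced angles in $(-\pi,\pi]$.

Suppose that $\psi$ is Lipschitz with $\psi(0)=0$, that $c=(1+o(1))uk$, and that $\mu^2=\tau x/(uk)$. Then
\begin{equation}
\frac1d\sum_\theta\psi\Big(\frac\tau{\sigma_\theta^2}\Big)=\frac\ell k\Big(\frac{\widehat\psi(x)}{\sqrt u}+o(1)\Big),
\label{eq:riemann}
\end{equation}
uniformly for $u$ and $x$ in compact subsets of $(0,\infty)$. Indeed, in the variable $s=\theta\sqrt{uk/\tau}$ this is a Riemann sum with mesh $O(k^{-1/6})$. The summand tends to $\psi(1/(x+s^2))$ and is $O(1/(x+s^2))$.

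\begin{lem}
\label{lem:lower}
Let $g$ be a positive $C^1$ function on $[0,1]$, and let $\psi$ be Lipschitz with $\psi(0)=0$. There is a constant $C_1$ such that, for every $\epsilon>0$,
\[
\Pb\Big(\sum_i\psi(z_i)\le d\,(\cJ_\psi(g)+\epsilon),\ \ \sum_iz_i\le C_1d\Big)\ge N^{-\int g-o(1)} .
\]
\end{lem}

\begin{proof}
Put $\mu_j=\sqrt{\tau g(j/k)/j}$. Let $T_g$ be obtained from $T$ by multiplying $a_j$ by $e^{\mu_j/2}$ and $a'_j$ by $e^{-\mu_j/2}$. Under the law of the rescaled variables, their log-likelihood ratio against the original law is a sum of independent terms. Its variance is $O(k)$, and its mean is
\[
\sum_j\beta j(\cosh\mu_j-1)=\Big(\int g+o(1)\Big)\ln N .
\]
By Chebyshev's inequality, it suffices to show that the stated event holds w.h.p.\ for $T_g$.

For $i\le j$ we have $(T_g^{-1})_{ij}=K_{ij}\zeta_{ij}$, where $K$ is upper triangular and
\[
K_{ij}=\frac1{\sqrt j}\exp\Big(-\frac{\mu_j}2-\sum_{l=i}^{j-1}\mu_l\Big),\qquad
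\zeta_{ij}=\frac{\sqrt j}{a_j}\prod_{l=i}^{j-1}\frac{a'_l}{a_l}.
\]
For some $c_1>0$ we have $K_{ij}^2\le j^{-1}e^{-c_1(\sqrt j-\sqrt i)}$. So row $i$ of $K$ has squared norm $O(i^{-1/2})$, and $\|K\|_F^2=O(\sqrt k)$.

For $i\ge3$, Jensen's inequality gives $\E\zeta_{ij}\ge1$, while
\[
\E\zeta_{ij}^2=\prod_{l=i}^j\frac{\beta l}{\beta l-2}\le\frac{j(j-1)}{(i-1)(i-2)} .
\]
Hence $\E(\zeta_{ij}-1)^2=O(j(j-i+1)/i^2)$, and row $i$ of $T_g^{-1}-K$ has expected squared norm $O(1/i)$. The first two rows of $T_g^{-1}$ are obtained from the third by back substitution, so they have norm $O_P(1)$. We conclude that $\|T_g^{-1}-K\|_F^2=O_P(\ln k)$. This proves the bound on $\sum_iz_i$.

Let $K^\circ$ be block diagonal and zero on the initial segment. On block $\cI$, let it be the circulant matrix with first row $j_\cI^{-1/2}e^{-\mu(s+1/2)}$, $0\le s<\ell$, where $\mu=\mu_{j_\cI}$. Within a block, $\mu_l$ varies by $O(\ell k^{-3/2})$. So $K_{ij}=(1+o(1))K^\circ_{ij}$ when $i,j$ lie in one block and $0\le j-i\le k^{3/5}$. In both matrices, the entries more than $k^{3/5}$ steps to the right of the diagonal (cyclically for $K^\circ$) are smaller than any negative power of $k$. There are $o(k)$ rows within $k^{3/5}$ of the end of a block, each of squared norm $O(k^{-1/2})$. The initial rows contribute $O(\sqrt{\eta k})$. Therefore
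\[
\|K-K^\circ\|_F^2\le\big(C\sqrt\eta+o(1)\big)\sqrt k,
\]
with $C$ independent of $\eta$.

By Mirsky's inequality and the Cauchy--Schwarz inequality, replacing $T_g^{-1}$ by $K^\circ$ changes $\sum_i\psi(z_i)$ by at most $(C'\eta^{1/4}+o_P(1))d$. The singular values of a block of $K^\circ$ are $(1-e^{-\mu\ell})/\sigma_\theta$, with $c=j_\cI$ in \eqref{eq:symbol}. Summing \eqref{eq:riemann} over the blocks and letting $\eta\to0$ shows that $d^{-1}\sum_i\psi(z_i)\to\cJ_\psi(g)$ in probability for $T_g$.
\end{proof}

For the opposite bound, call $\psi$ {\it elementary} if it is a finite nonnegative combination of functions $\ln_+(y/s)$ with $s>0$.

\begin{lem}
\label{lem:upper}
Let $\psi$ be elementary, and let $\rho,\delta>0$. For large $n$, with probability at least $1-N^{-\rho-\delta}$,
\[
\frac1d\sum_i\psi(z_i)\ge\cE(\psi,\infty,\rho+4\delta)-o(1).
\]
\end{lem}

\begin{proof}
Choose $L>\delta$ such that $\psi=0$ on $[0,1/L]$. Then $\widehat\psi=0$ on $[L,\infty)$. Use the blocks above with $\eta=\delta/(2L)$. Let $\bar a_\cI$ and $\bar a'_\cI$ be the geometric means of the $a_j$ and the $a'_j$ over $\cI$, and put
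\[
c_\cI=\bar a_\cI\bar a'_\cI,\qquad \mu_\cI=\ln(\bar a_\cI/\bar a'_\cI),\qquad g_\cI=\min\{j_\cI\mu_\cI^2/\tau,\ L\}.
\]

We claim that, with the stated probability,
\begin{equation}
\max_j\{a_j,a'_j\}\le k,\qquad c_\cI\le(1+k^{-1/4})j_\cI\ \text{ for all }\cI,\qquad \frac\ell k\sum_\cI g_\cI\le\rho+2\delta .
\label{eq:good}
\end{equation}
Since $c_\cI\le\frac1{2\ell}\sum_{j\in\cI}(a_j^2+a_j'^2)$, chi-square tail bounds show that the first two conditions fail with probability $e^{-\Omega(k^{7/6})}$. For the third, let $j\in\cI$ and $|s|=O(\sqrt k)$. In terms of Euler's gamma function,
\[
\ln\E(a_j/a'_j)^s=\ln\frac{\Gamma(\frac{\beta j+s}2)\,\Gamma(\frac{\beta j-s}2)}{\Gamma(\frac{\beta j}2)^2}=(1+o(1))\frac{s^2}{2\beta j_\cI}.
\]
Chernoff's bound gives $\Pb(g_\cI\ge x)\le2e^{-(1-o(1))\beta\tau\ell x/2}$, uniformly for $0\le x\le L$. So $\E e^{r\beta\tau\ell g_\cI/2}=O(1)$ for each fixed $0<r<1$. There are $O(k^{1/3})$ independent blocks, so the third condition fails with probability at most $N^{-r(\rho+2\delta)+o(1)}$. Taking $r$ close to one proves the claim. From now on, assume \eqref{eq:good}.

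For fixed $s>0$ and an invertible matrix $K$, put
\[
\cL(K)=\sum_i\ln_+\frac{\tau}{s\,\sigma_i(K)^2}
=\sum_i\ln_+\frac{s\,\sigma_i(K)^2}{\tau}-\ln\det\Big(\frac s\tau KK^H\Big).
\]
Then $\sum_i\psi(z_i)$ is a finite nonnegative combination of the quantities $\cL(T)$.

Form a block diagonal matrix $T^\circ$ by deleting the entries of $T$ that join different segments, and inserting $+a'_{j_\cI}$ in the lower left corner of each block. The resulting block $T_\cI$ has determinant $\prod_\cI a_j+\prod_\cI a'_j$, so $\det T^\circ\ge\det T$. Also, $T^\circ-T$ has rank $O(k^{1/3})$ and $\|T^\circ\|\le2k$. Interlacing and the second expression for $\cL$ give
\begin{equation}
\cL(T)\ge\cL(T^\circ)-O(k^{1/3}\ln k)\ge\sum_\cI\cL(T_\cI)-o(d).
\label{eq:cut}
\end{equation}

Next we show that variation within a block cannot lower $\cL$. Let $\Pi$ be the $\ell\times\ell$ matrix with ones on the superdiagonal and $-1$ in the lower left corner, and put $\bar T=\bar a_\cI I-\bar a'_\cI\Pi$. The cyclic system
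\[
p_j+q_j=\ln(a_j/\bar a_\cI),\qquad p_j+q_{j+1}=\ln(a'_j/\bar a'_\cI)
\]
has a solution with $\sum p_j=\sum q_j=0$, because each right side sums to zero. Thus $T_\cI=e^P\bar Te^Q$ with real diagonal matrices $P,Q$ of trace zero.

For any $K$, the number $\|e^{P/2}Ke^{Q/2}\|^2$ is the spectral radius of $e^PKe^QK^H$, so it is at most $\|e^PKe^Q\|\,\|K\|$. It follows that $\ln\|e^PKe^Q\|$ is convex in the real diagonal pair $(P,Q)$; compare \cite{SO}. Now $\cL(e^P\bar Te^Q)$ is the maximum over $j\ge0$ of twice the logarithm of the norm of the $j$th exterior power of $\sqrt{\tau/s}\,e^{-Q}\bar T^{-1}e^{-P}$. So it too is convex in $(P,Q)$. It is unchanged by simultaneous cyclic shifts of $P$ and $Q$, since $\Pi$ is unitary and commutes with $\bar T$. These shifts average to $(0,0)$, and therefore
\begin{equation}
\cL(T_\cI)\ge\cL(\bar T).
\label{eq:jensen}
\end{equation}

The squared singular values of $\bar T$ are given by \eqref{eq:symbol} with $c=c_\cI$ and $\mu=\mu_\cI$, and they increase with $c$ and $|\mu|$. If $g_\cI<L$, increase $c$ to $(1+k^{-1/4})j_\cI$ and $\mu^2$ to $\tau(g_\cI+\delta)/j_\cI$, and apply \eqref{eq:riemann}. If $g_\cI=L$, bound the contribution of the block below by zero.

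Define $g(u)=g_\cI+\delta$ when $\lceil uk\rceil\in\cI$, and $g(u)=L$ on the initial segment. By \eqref{eq:cut} and \eqref{eq:jensen}, $d^{-1}\sum_i\psi(z_i)\ge\cJ_\psi(g)-o(1)$. By \eqref{eq:good}, $\int g\le\rho+4\delta$ for large $n$.
\end{proof}

We can now rank the systematic frames of a random code.

\begin{thm}
\label{thm:main}
Consider a uniformly random real or complex $(n,k)$ code with $k/n\to\alpha\in(0,1)$. Fix an admissible $\phi$, a number $0<\rho\le1$, and a cap $0<b\le\infty$. Assign to a pattern $S$ the cost $d^{-1}\sum_i\phi(y_i(S))$ if $y_1(S)\le b$, and the cost $\infty$ otherwise.
\begin{enumerate}
\item[i.] If $b\rho>1$, the $\lceil N^{1-\rho}\rceil$th smallest of the $N$ costs converges in probability to $\cE(\phi,b,\rho)$. In particular,
\[
\frac1d\min_S\ \tr\phi\big(B^{-1}\Gs^H\Gs\big)\ \longrightarrow\ \cE(\phi,\infty,1).
\]
\item[ii.] If $b\rho<1$, then w.h.p.\ fewer than $N^{1-\rho}$ patterns have $y_1(S)\le b$.
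\end{enumerate}
\end{thm}

\begin{proof}
{\it Converse.} Fix a real number $w<\cE(\phi,b,\rho)$. We show that w.h.p.\ fewer than $N^{1-\rho}$ patterns have cost at most $w$. With $\phi=0$ and $w=0$ this also proves part ii, since $\cE=\infty$ when $b\rho<1$.

Let $\phi_b$ equal $\phi$ on $[0,b]$ and $\infty$ beyond $b$. The function $\phi_b(e^s)$ is convex and lower semicontinuous, and it tends to zero as $s\to-\infty$. Taking maxima of zero and finitely many affine minorants gives elementary functions $\chi_l\uparrow\phi_b$. The elementary functions $\psi_l(y)=\chi_l(e^{-1/l}y)$ also increase to $\phi_b$.

There is an $l$ with $\cE(\psi_l,\infty,\rho+4/l)>w$. Otherwise, take nonincreasing $g_l$ with $\int g_l\le\rho+4/l$ and $\cJ_{\psi_l}(g_l)\le w+1/l$, and pass to a pointwise limit $g$ along a subsequence. Fatou's lemma gives $\int g\le\rho$ and $\cJ_{\psi_l}(g)\le w$ for each $l$. Since $\widehat\psi_l(x)\uparrow\infty$ for $x<1/b$, monotone convergence gives $g\ge1/b$ almost everywhere and $\cJ_\phi(g)\le w$. This contradicts the choice of $w$. Fix such an $l$.

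Consider one pattern, and put $j_0=\lfloor k^{3/5}\rfloor$. Let $Y_j$ be the product of $Y$ with the matrix of the first $j$ left singular vectors of $X^{-1}$. Given $X$, it is an $(n-k)\times j$ Gaussian matrix. By \eqref{eq:XY} and interlacing,
\[
y_1\cdots y_j\ge z_1\cdots z_j\,\Delta_j,\qquad \Delta_j=\det\frac{Y_j^HY_j}{n-k}.
\]
For the integer $r=\lceil k^{7/10}\rceil$ and $q>2r$, we have $\E\gamma_q^{-r}\le(q-2r)^{-r}$. So Proposition~\ref{pro:gauss}(i) gives $\E\Delta_j^{-r}\le e^{O(k)}$ for $j\le j_0$. By Markov's inequality, $\ln\Delta_j\ge-k^{2/5}$ for all $j\le j_0$, except with probability $e^{-\Omega(k^{11/10})}$.

Given $s>0$, take $j$ to be the smaller of $j_0$ and the number of $z_i$ exceeding $se^{1/l}$. On the event just described,
\[
\sum_i\ln_+\frac{y_i}s\ \ge\ \min\Big\{\sum_i\ln_+\frac{e^{-1/l}z_i}{s},\ \frac{j_0}{l}\Big\}-k^{2/5}.
\]
Here $k^{2/5}=o(d)$ and $d=o(j_0)$. Apply this to each term of $\chi_l$, and apply Lemma~\ref{lem:upper} to $\psi_l$ with $\delta=1/l$. For large $n$ we obtain $d^{-1}\sum_i\chi_l(y_i)>w$, except with probability at most $2N^{-\rho-1/l}$. Since $\chi_l\le\phi_b$, the expected number of patterns with cost at most $w$ is at most $2N^{1-\rho-1/l}$. Markov's inequality completes the converse.

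{\it Achievability.} Let $b\rho>1$, write $\cE=\cE(\phi,b,\rho)<\infty$, and fix $\epsilon>0$. There are a $C^1$ function $g$ on $[0,1]$ and a number $g_0$ with
\[
\min g>g_0>1/b,\qquad \int g<\rho,\qquad \cJ_\phi(g)\le\cE+\epsilon .
\]
To see this, mix a nearly optimal function with a small amount of a constant in $(1/b,\rho)$, using the convexity of $\widehat\phi$. Then approximate it in $L^1$ by smooth functions with the same lower bound, using that $\widehat\phi$ is bounded and continuous away from zero.

Put $t=\tau g_0$ and $\psi(z)=\phi(z/(1+g_0z))$. The function $\psi$ is nondecreasing and Lipschitz, and
\[
\tr\psi(\tau W^{-1})=\tr\phi\big(\tau(W+tI)^{-1}\big),\qquad \cJ_\psi(g-g_0)=\cJ_\phi(g).
\]
Take $C_1$ from Lemma~\ref{lem:lower} applied to $g-g_0$, and define
\[
\Theta(U)=\frac{\beta d}\epsilon\Big[\big(\tr\psi(\tau U)-d(\cE+2\epsilon)\big)_++\big(\tau\tr U-C_1d\big)_+\Big],
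\qquad \mathcal T=\{W:\Theta(W^{-1})\le\beta d^2\}.
\]
By Weyl's monotonicity theorem, \eqref{eq:lip} holds with $A=O(\sqrt k)$. On $\mathcal T$ both positive parts are at most $\epsilon d$, so $\tr W^{-1}=O(\sqrt k)$. Off $\mathcal T$ we have $e^{-\Theta}\le N^{-2}$. On the event of Lemma~\ref{lem:lower} we have $\Theta=0$, so $Z\ge N^{g_0-\int g-o(1)}\ge N^{-1}$ for large $n$.

Thus Lemma~\ref{lem:smooth} applies with a large enough $C_0$. Since $e^{\beta kt/2}=N^{g_0}$, it gives a weight $f\le N^{\int g+o(1)}$, which satisfies conditions a and b of Lemma~\ref{lem:many}. Wherever $f(W)>0$, we have
\begin{equation}
z_1\le1/g_0,\qquad \sum_iz_i=O(d),\qquad \sum_i\phi(z_i)\le d(\cE+3\epsilon).
\label{eq:supp}
\end{equation}

It remains to check condition c. Fix $X$ satisfying \eqref{eq:supp}; the following estimates are uniform in $X$. Put $F=Y^HY/(n-k)-I$. Let $P$ project onto the left singular vectors of $X^{-1}$ with singular values at least $k^{-1/8}$. Its rank is $O(k^{3/4})$, so Proposition~\ref{pro:gauss}(iv) gives $\|PFP\|=o_P(1)$ and $\|F\|=O_P(1)$. Also, $\|X^{-1}\|=O(1)$ and $\|(I-P)X^{-1}\|\le k^{-1/8}$. Hence $\|X^{-H}FX^{-1}\|=o_P(1)$. The trace of $X^{-H}FX^{-1}$ has mean zero and variance $O(k^{-1}\sum_iz_i^2)=o(1)$. By \eqref{eq:XY},
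\[
\max_i|y_i-z_i|=o_P(1),\qquad \sum_iy_i=\sum_iz_i+O_P(1).
\]

Write $\phi(y)=\phi'(0)y+\phi_1(y)$, where $\phi_1(y)=o(y)$ at zero, and fix $\eta>0$. There are $O(d/\eta)$ indices with $z_i\ge\eta$, and for these $\phi_1(y_i)-\phi_1(z_i)=o_P(1)$ uniformly. W.h.p., the other indices contribute at most $O(d)\sup_{0<y\le2\eta}|\phi_1(y)/y|$ to either sum of $\phi_1$. Letting $\eta\to0$ gives $\sum_i\phi(y_i)=\sum_i\phi(z_i)+o_P(d)$. Moreover, $y_1\le1/g_0+o_P(1)$ and $1/g_0<b$.

So condition c holds when $\mathcal A$ is the set of spectra with cost at most $\cE+4\epsilon$. By Lemma~\ref{lem:many}, w.h.p.\ at least $N^{1-\rho}$ patterns have such a cost.
\end{proof}

\section{Performance Analysis and Classification of Systematic Frames}
\label{sec:class}

In this section the code is uniformly random, $k/n\to\alpha\in(0,1)$, and all limits are in probability.

\subsection{Performance Evaluation}

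For the usual criteria, problem \eqref{eq:wf} can be solved in closed form.

\begin{cor}
\label{cor:perf}
Put $v_0=k(n-k)/(nd)$.
\begin{enumerate}
\item[i.] The least upper frame bound satisfies $\min_S\|\Gs\|^2/B\to1$.
\item[ii.] The least variance gain satisfies $\min_Sv(S)/v_0\to\sqrt{27/32}$. For fixed $\xi>1$, the number of patterns whose gain is at most $\xi$ times the minimum is $N^{1-1/\xi^2+o_P(1)}$.
\item[iii.] For fixed $p\ge1$,
\[
\frac{\min_S\tr\big[(\Gs^H\Gs)^p\big]}{d\,B^p}\to\frac{\Gamma(p-\frac12)}{2\sqrt\pi\,\Gamma(p)}\Big(1+\frac1{2p}\Big)^{p+1/2}.
\]
\item[iv.] For fixed $1<b\le3/2$,
\[
\frac1{v_0}\min\{v(S):\|\Gs\|^2\le bB\}\to\sqrt b\,\Big(1-\sqrt{\frac{b-1}8}\Big).
\]
\end{enumerate}
\end{cor}

\begin{proof}
Part i is Theorem~\ref{thm:main} with $\phi=0$ and $\rho=1$.

For the other parts, note that $g$ solves \eqref{eq:wf} if $\int g=\rho$ and, for some $\theta>0$, each $g(u)$ minimizes $\widehat\phi(x)/\sqrt u+\theta x$ over $x\ge1/b$. For $\phi(y)=y^p$ we have
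\[
\widehat\phi(x)=\frac{\Gamma(p-\frac12)}{2\sqrt\pi\,\Gamma(p)}\,x^{1/2-p}.
\]
When $b=\infty$, the solution is therefore
\begin{equation}
g(u)=\rho\,\frac{2p}{2p+1}\,u^{-1/(2p+1)} .
\label{eq:gp}
\end{equation}
Its value is $\rho^{1/2-p}$ times the constant in part iii. This proves part iii. Taking $p=1$ and letting $\rho$ approach $1/\xi^2$ from both sides proves part ii, because $Bd/n=v_0$.

In part iv the solution is $g(u)=b^{-1}\max\{1,(u_0/u)^{1/3}\}$. The condition $\int g=1$ gives $u_0=2(b-1)\le1$. The value is $\int_0^1\mathrm du/(2\sqrt{ug(u)})=\sqrt b\,(1-\sqrt{u_0}/4)$.
\end{proof}

Parts i and ii prove \eqref{eq:intro}. The binary entropy of $\alpha$, in nats, is at least $4\alpha(1-\alpha)\ln2$. Hence $B\le(1+o(1))\beta n/(8\ln2)$, and a random code of fixed rate satisfies the bound conjectured in \cite{GTZ} w.h.p.

\subsection{The Best Systematic Frames}

Since Theorem~\ref{thm:main} holds for a whole class of costs, it also determines the large eigenvalues of the optimal frames.

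\begin{thm}
\label{thm:law}
Let $\phi$ be admissible, and suppose that $s\mapsto\phi(e^s)$ has a continuous positive second derivative. Then \eqref{eq:wf} with $b=\infty$ and $\rho=1$ has a solution $g_*$, unique up to null sets. Let patterns $S_n$, chosen after seeing the code, have costs converging to $\cE(\phi,\infty,1)$. Then, for every $x>0$,
\begin{equation}
\frac1d\,\#\{i:y_i(S_n)>1/x\}\to\frac1\pi\int_0^1\sqrt{\frac{(x-g_*(u))_+}{u}}\,\mathrm du .
\label{eq:law}
\end{equation}
For a minimum-variance frame, this limit is $\dfrac2{\pi x}\Big(x-\dfrac23\Big)_+^{3/2}$.
\end{thm}

\begin{proof}
A solution exists by Helly's theorem and Fatou's lemma. It is unique because $\widehat\phi$ is strictly convex.

Let $\chi$ be a $C^2$ function with compact support in $(0,\infty)$. Then $\phi+s\chi$ is admissible for small $|s|$, and $\widehat\chi$ is bounded and continuous. Write $\cE_s=\cE(\phi+s\chi,\infty,1)$. For $s\ne0$, choose a feasible nonincreasing $g_s$ with $\cJ_{\phi+s\chi}(g_s)\le\cE_s+s^2$. As $s\to0$ we have $\cJ_\phi(g_s)\to\cE_0$, so every pointwise subsequential limit of the $g_s$ equals $g_*$ almost everywhere. Hence $\cJ_\chi(g_s)\to\cJ_\chi(g_*)$.

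Theorem~\ref{thm:main}, applied to $\phi+s\chi$, gives
\[
\cE_0+\frac sd\sum_i\chi(y_i(S_n))\ge\cE_s-o_P(1)\ge\cE_0+s\cJ_\chi(g_s)-s^2-o_P(1).
\]
Using both signs of $s$ and letting $s\to0$, we get $d^{-1}\sum_i\chi(y_i(S_n))\to\cJ_\chi(g_*)$.

The costs are bounded in probability and $\phi(y)\to\infty$, so no mass escapes to $y=\infty$. The right side of \eqref{eq:law} is continuous in $x$, so approximating the indicator of $(1/x,\infty)$ proves \eqref{eq:law}. For $\phi(y)=y$, equation \eqref{eq:gp} gives $g_*(u)=\frac23u^{-1/3}$, and the substitution $u=r^3$ evaluates the integral.
\end{proof}

Thus the best frame depends on the criterion. A minimum-variance frame has an upper frame bound at least $\frac32-o_P(1)$ times the least possible. Conversely, letting $b\downarrow1$ in Corollary~\ref{cor:perf}(iv) shows that a frame with the least upper bound has at least $\sqrt{32/27}-o_P(1)$ times the least variance. For a regularized form of the determinant criterion of \cite{VL1}, the loss can be arbitrarily large.

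\begin{cor}
\label{cor:det}
Fix $\Lambda>0$, put $\varepsilon=\Lambda n/(kB)$, and let $S_n$ maximize $\det(G_SG_S^H)/\det(G_SG_S^H+\varepsilon I)$. Then
\[
v(S_n)\ge\big(c(\Lambda)-o_P(1)\big)\min_Sv(S),
\]
where $c(\Lambda)\to\infty$ as $\Lambda\to\infty$.
\end{cor}

\begin{proof}
The pattern $S_n$ minimizes the cost for $\phi(y)=\ln(1+\Lambda y)$. Here $\widehat\phi(x)=\sqrt{x+\Lambda}-\sqrt x$, so
\[
g_*(u)^{-1/2}-(g_*(u)+\Lambda)^{-1/2}=\theta\sqrt u,
\]
where $\theta=\theta(\Lambda)$ is determined by $\int g_*=1$. The solution of this equation decreases with $\theta$. For fixed $\theta$, it increases to the nonintegrable function $1/(\theta^2u)$ as $\Lambda\to\infty$. Hence $\theta(\Lambda)\to\infty$. By Theorem~\ref{thm:law},
\[
\frac{v(S_n)}{v_0}=\frac1d\sum_iy_i(S_n)\ge\int_0^1\frac{\mathrm du}{2\sqrt{ug_*(u)}}-o_P(1)\ge\frac{\theta(\Lambda)}2-o_P(1).
\]
Corollary~\ref{cor:perf}(ii) completes the proof.
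\end{proof}

The determinant itself corresponds to $\varepsilon\to\infty$ at fixed $n$. Corollary~\ref{cor:det} takes the limits in the other order, so it does not settle that case.

\subsection{Numerical Examples}

Table~\ref{tab} evaluates the limits in Corollary~\ref{cor:perf}; it does not report simulations. The values are unchanged when $\alpha$ is replaced by $1-\alpha$. At rate $1/2$, the best systematic frame of a random real code multiplies the variance by about $0.195\sqrt n$. An evenly spaced pattern in a BCH-DFT code of that rate has gain one \cite{VL1}. So the DFT code keeps an advantage of order $\sqrt n$ even after an exhaustive search over the patterns of the random code.

\begin{table}[h]
\caption{Limiting performance of the best systematic frames of a uniformly random code.}
\label{tab}
\centering
\begin{tabular}{ccccc}
\toprule
& \multicolumn{2}{c}{$\min_S\|\Gs\|^2/n$} & \multicolumn{2}{c}{$\min_Sv(S)/\sqrt n$}\\
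\cmidrule(r){2-3}\cmidrule(l){4-5}
Rate $\alpha$ & real & complex & real & complex\\
\midrule
$1/2$ & $0.180$ & $0.361$ & $0.195$ & $0.276$\\
$3/4$ & $0.167$ & $0.333$ & $0.162$ & $0.230$\\
$9/10$ & $0.138$ & $0.277$ & $0.103$ & $0.145$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:con}

For a uniformly random real or complex code of fixed rate, the performance of the best systematic frame under any admissible cost is given by the water-filling problem \eqref{eq:wf}. Solving it yields the least variance, the least upper frame bound, the trade-off between them, and the law of the large eigenvalues of a minimum-variance frame.

Three questions remain open here. The first is whether a pattern with variance gain $O(\sqrt n)$ can be found in polynomial time for a random code. The second is the gain of the pattern with the largest determinant. The third is whether every code of fixed rate has a systematic frame with gain $O(\sqrt n)$.

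\end{document}
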